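\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=red,linkcolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lem}{Lemma}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}
\title{Exact boundary controllability of a singular/degenerate wave equation via Poisson's integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short constructive proof of a theorem of L\'opez-Garc\'ia on the equation
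\[
u_{tt}-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\mu x^{\alpha-2}u=0,\qquad x\in(0,1),\qquad u(1,t)=0,
\]
where $0\le\alpha<2$ and $(1-\alpha-\beta)^2\ge4\mu$. The theorem states that an $L^2$ control at $x=0$ gives exact controllability in every time $T>4/(2-\alpha)$, in the fractional space $\Hs^{\nu+1/2}\times\Hs^{\nu-1/2}$, where $\nu\ge0$ is the order of the associated Bessel function.

Our control is explicit. We switch on an exponential series smoothly and convolve it with the kernel of Poisson's integral for $J_\nu$. A single Fourier identity shows that the result is square integrable and reaches the target. The proof needs neither the Ingham--Beurling theorem, nor asymptotics of Bessel zeros, nor duality with observability, and it is the same for all $\nu\ge0$.
\end{abstract}

\section{Introduction and main result}

Gueye \cite{gueye} showed that the weakly degenerate wave equation can be controlled from the endpoint where it degenerates. L\'opez-Garc\'ia \cite{lopez} extended this to equations with a drift and an inverse-square potential. His proof locates the eigenfrequencies through the asymptotics of Bessel zeros, computes their upper density, and obtains an observability inequality from Beurling's refinement of Ingham's theorem (see \cite{komo}). Controllability then follows from the duality theory of admissible operators.

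Ingham--Beurling inequalities also underlie the recent work of de Hoop, Kykk\"anen and Tr\'elat \cite{dehoop} on gas giant metrics, and that of Wei \cite{wei} on boundary potentials in a ball. Jena and Shao \cite{jena} use Carleman estimates instead, and obtain observability in large time. Here we reprove the theorem of \cite{lopez} by writing down a control and checking that it works.

Let $0\le\alpha<2$ and $\beta,\mu\in\R$ with $\Delta:=(1-\alpha-\beta)^2-4\mu\ge0$, and set
\[
\kappa:=\frac{2-\alpha}{2},\qquad \sigma:=\frac{1-\alpha-\beta}{2},\qquad
\nu:=\frac{\sqrt\Delta}{2\kappa},\qquad m:=\nu+\frac12,\qquad L:=\frac1\kappa .
\]
The system under study is
\begin{equation}\label{problem}
\left\{\begin{aligned}
&u_{tt}-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\mu x^{\alpha-2}u=0 &&\text{in }(0,1)\times(0,T),\\
&(B_\nu u)(t)=f(t),\qquad u(1,t)=0 &&\text{in }(0,T),\\
&(u,u_t)|_{t=0}=U_0,
\end{aligned}\right.
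\end{equation}
where $B_\nu u:=\lim_{x\to0^+}x^{\kappa\nu-\sigma}u$ if $\nu>0$, and $B_0u:=\lim_{x\to0^+}u/(x^\sigma\log(1/x))$. In terms of the spectral scale $\Hs^s$ of Section~\ref{sec3}, let
\[
X:=\Hs^{\nu+1/2}\times\Hs^{\nu-1/2}\ \subset\ Y:=\Hs^{1/2-\nu}\times\Hs^{-1/2-\nu}.
\]
Definition~\ref{def} recalls the weak solutions of \cite{lopez}, which take values in $X$, and the usual transposition solutions, which take values in $Y$.

\begin{theorem}\label{main}
Let $0\le\alpha<2$, let $\beta,\mu\in\R$ satisfy $(1-\alpha-\beta)^2\ge4\mu$, and let $T>4/(2-\alpha)$.
\begin{itemize}
\item[(a)] For all $U_0,U_T\in X$ there is $f\in L^2((0,T);\C)$ such that the weak solution $U$ of \eqref{problem} satisfies $U(T)=U_T$.
\item[(b)] The same holds for the transposition solution, for all $U_0,U_T\in Y$.
\end{itemize}
In both cases the control is given by \eqref{control}, and it is a bounded linear function of $(U_0,U_T)$.
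\end{theorem}

Part (a) is \cite[Theorem 1]{lopez}. Part (b) is the same statement in other coordinates, and one argument proves both.

The idea is as follows. By Poisson's integral, the eigenfrequencies $\gamma_k$ are the zeros of the Fourier transform of a function $p$ supported in $[-L,L]$. Convolution with $p$ therefore annihilates each $e^{i\gamma_kt}$. If we switch this exponential on between the times $L$ and $T-L$ and then convolve with $p$, we obtain a function supported in $[0,T]$ that moves the $k$-th mode and no other. There is room to do this precisely when $T>2L=4/(2-\alpha)$.

The ingredients have a long history. The reduction to moments is that of Russell \cite{russell}. Building biorthogonal functions from a generating function and a multiplier goes back to Paley and Wiener \cite{pw} and to Fattorini and Russell \cite{fr}; for the parabolic version of \eqref{problem}, see \cite{galo}. Convolving a truncated function with a kernel that annihilates it is a standard device for mean-periodic functions \cite{kahane}. The closest formula we know is in the flatness approach of Petit and Rouchon \cite{petit} to the heavy chain, where Poisson's integral for $J_0$ gives a control at the regular end; see also \cite{woit}. Our contribution is to combine these ideas so that the control at the singular end, its support and its $L^2$ bound all come from one formula. From the theory of Bessel functions we quote only the three classical facts listed in Appendix~\ref{app}.

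Section~\ref{sec2} expresses the eigenfunctions through $p$. Section~\ref{sec3} defines the solutions and diagonalizes the system, and Section~\ref{sec4} constructs the control. Appendix~\ref{app} proves the Bessel estimates that we use.

\section{Singular Sturm--Liouville framework}\label{sec2}

This section fixes the notation and describes the spectrum. We write $\widehat g(\xi)=\int_\R g(t)e^{-i\xi t}\,dt$, $\jp\xi=1+|\xi|$ and $\Z^*=\Z\setminus\{0\}$. The positive constants $c,C$ may change from line to line, and depend only on $\alpha,\beta,\mu$, on $T$, and on the cut-off chosen in Section~\ref{sec4}.

\subsection{Poisson's kernel}

Let $p$ be the probability density that is proportional to $(L^2-t^2)^{\nu-1/2}$ on $(-L,L)$ and vanishes elsewhere. Its Fourier transform $E:=\widehat p$ is smooth, real and even on $\R$, and $|E|\le E(0)=1$. By Poisson's integral \eqref{poisson},
\begin{equation}\label{EJ}
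E(\xi)=\mathrm{const}\cdot\xi^{-\nu}J_\nu(L\xi),\qquad \xi>0,
\end{equation}
with a positive constant. Hence the real zeros of $E$ are $\gamma_{\pm k}:=\pm\kappa j_{\nu,k}$, $k\ge1$, where $j_{\nu,k}$ is the $k$-th positive zero of $J_\nu$. Lemma~\ref{bessel} shows that, for some $\delta>0$,
\begin{equation}\label{est}
|E'(\xi)|\le C\jp\xi^{-m}\quad(\xi\in\R),\qquad
|E'(\gamma_k)|\ge c|\gamma_k|^{-m},\qquad
|\gamma_k-\gamma_l|\ge\delta\quad(k\ne l).
\end{equation}
The last inequality implies
\begin{equation}\label{sum}
\sup_{\xi\in\R}\ \sum_{k\in\Z^*}\jp{\xi-\gamma_k}^{-2}<\infty .
\end{equation}

\subsection{Spectral decomposition}

Let $\A w:=-(x^\alpha w')'-\beta x^{\alpha-1}w'-\mu x^{\alpha-2}w$ and $L^2_\beta:=L^2((0,1);x^\beta dx)$. If $w(x)=\sqrt\kappa\,x^\sigma v(r)$ with $r=x^\kappa$, then
\[
\int_0^1|w|^2x^\beta dx=\int_0^1|v|^2r\,dr,\qquad
\A w=-\kappa^{5/2}x^\sigma\Bigl(v''+\frac{v'}r-\frac{\nu^2}{r^2}v\Bigr).
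\]
The Fourier--Bessel basis therefore becomes an orthonormal basis of $L^2_\beta$,
\begin{equation}\label{Phi}
\Phi_k(x):=\frac{\sqrt{2\kappa}}{|J_\nu'(j_{\nu,k})|}\,x^\sigma J_\nu(j_{\nu,k}x^\kappa)
=\frac{\sqrt{2L}}{|E'(\gamma_k)|}\,x^{\sigma+\kappa\nu}E(\gamma_kx^\kappa),\qquad k\ge1,
\end{equation}
with $\A\Phi_k=\gamma_k^2\Phi_k$. The second expression follows from \eqref{EJ}.

From now on $\A$ denotes the self-adjoint operator with these eigenpairs. Since $\Phi_k(1)=B_\nu\Phi_k=0$, the $\Phi_k$ lie in the domain of the self-adjoint realization used in \cite{lopez}, so the two operators coincide.

\section{Fractional spaces and wave dynamics}\label{sec3}

We now define the two kinds of solution and show that both obey the same diagonal system in $\ell^2(\Z^*)$.

\subsection{Fractional spaces}

For $s\in\R$, let $\Hs^s$ be the Hilbert space of series $w=\sum_{k\ge1}a_k\Phi_k$ with $\|w\|_{\Hs^s}^2:=\sum_k\gamma_k^{2s}|a_k|^2<\infty$. Thus $X=\Hs^m\times\Hs^{m-1}$ and $Y=\Hs^{1-m}\times\Hs^{-m}$. Put $X_1:=\Hs^{m+1}\times\Hs^m$.

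Let $c_\nu:=\sqrt\Delta$ if $\nu>0$, and $c_0:=1$. The boundary trace used in \cite{lopez}, and its values on the basis \eqref{Phi}, are
\begin{equation}\label{trace}
\Ob w:=c_\nu\lim_{x\to0^+}x^{-\sigma-\kappa\nu}w(x),\qquad
d_k:=\Ob\Phi_k=\frac{c_\nu\sqrt{2L}}{|E'(\gamma_k)|}.
\end{equation}
By \eqref{est} we have $d_k\le C\gamma_k^m$ and $\sum_k\gamma_k^{-2}<\infty$, so $\sum_k|a_k|d_k\le C\|w\|_{\Hs^{m+1}}$. As $|E|\le1$, dominated convergence in \eqref{Phi} shows that $\Ob w=\sum_ka_kd_k$ exists for $w\in\Hs^{m+1}$ and is continuous on that space.

\subsection{Definition of solution}

We write $U=(u,v)$, with $u=\sum_ku_k\Phi_k$ and $v=\sum_kv_k\Phi_k$.

\begin{definition}\label{def}
Let $T>0$ and $f\in L^2(0,T)$.
\begin{itemize}
\item[(a)] A weak solution of \eqref{problem} is a function $U\in C([0,T];X)$ such that, for all real $W=(w_0,w_1)\in X_1$ and all $t\in[0,T]$,
\begin{equation}\label{weak}
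\langle U(t)-U_0,W\rangle_X=\int_0^t\Bigl(\bigl\langle U(\tau),(-w_1,\A w_0)\bigr\rangle_X+f(\tau)\,\Ob w_0\Bigr)d\tau .
\end{equation}
\item[(b)] A transposition solution of \eqref{problem} is a function $U\in C([0,T];Y)$ with $U(0)=U_0$ whose coefficients are absolutely continuous and satisfy
\begin{equation}\label{modeb}
u_k'=v_k,\qquad v_k'=-\gamma_k^2u_k+d_kf,\qquad k\ge1.
\end{equation}
\end{itemize}
\end{definition}

Part (a) is the definition in \cite{lopez}, where $v$ is written $u_t$; for complex $W$ one conjugates $\Ob w_0$. Every term of \eqref{weak} is continuous in $W\in X_1$, so it suffices to test with $(\Phi_k,0)$ and $(0,\Phi_k)$. Hence \eqref{weak} is equivalent to $U(0)=U_0$ together with
\begin{equation}\label{modea}
u_k'=v_k+\gamma_k^{-2m}d_kf,\qquad v_k'=-\gamma_k^2u_k,\qquad k\ge1.
\end{equation}

Part (b) is what results from formally multiplying \eqref{problem} by $x^\beta\Phi_k$ and integrating by parts, the boundary term at $x=0$ being $d_kf$. We include it because, by \eqref{modea}, the second component of a weak solution is not the time derivative of the first while the control acts. Since $X\subset Y$, Theorem~\ref{main} covers all data in $X$ under either interpretation of \eqref{problem}.

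\subsection{Spectral representation of solutions}

For $k\ge1$ set
\[
z_{\pm k}:=\gamma_k^{m-1}(\gamma_ku_k\mp iv_k)\quad\text{in case (a)},\qquad
z_{\pm k}:=\gamma_k^{-m}(v_k\pm i\gamma_ku_k)\quad\text{in case (b)}.
\]
The map $U\mapsto z/\sqrt2$ is unitary from $X$, respectively $Y$, onto $\ell^2(\Z^*)$. Both \eqref{modea} and \eqref{modeb} become
\begin{equation}\label{diag}
z_k'=i\gamma_kz_k+b_kf,\qquad b_k:=\frac{c_\nu\sqrt{2L}}{|\gamma_k|^m|E'(\gamma_k)|},\qquad k\in\Z^*.
\end{equation}

\begin{proposition}\label{wp}
Let $T>0$ and $f\in L^2(0,T)$. For each $U_0\in X$ there is a unique weak solution, and for each $U_0\in Y$ there is a unique transposition solution. Its coordinates are
\begin{equation}\label{duhamel}
z_k(t)=e^{i\gamma_kt}\Bigl(z_k(0)+b_k\int_0^tf(\tau)e^{-i\gamma_k\tau}d\tau\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Formula \eqref{duhamel} is the only solution of \eqref{diag}, so we need only check that $z\in C([0,T];\ell^2)$. Let $g\in L^2(\R)$ vanish outside $[0,T]$. Sobolev's inequality on the non-overlapping intervals $[\gamma_k,\gamma_k+\delta]$ and Plancherel's theorem give the classical Plancherel--P\'olya bound
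\[
\sum_k|\widehat g(\gamma_k)|^2\le C\int_\R\bigl(|\widehat g|^2+|\widehat g\,'|^2\bigr)d\xi\le C(1+T^2)\|g\|_{L^2}^2 .
\]
The $b_k$ are bounded, by \eqref{est}. Taking $g=f\mathbf 1_{(t,t')}$, we see that the bracket in \eqref{duhamel} is a continuous $\ell^2$-valued function of $t$. Multiplication by $(e^{i\gamma_kt})_k$ preserves this property, by dominated convergence.
\end{proof}

\section{Exact controllability}\label{sec4}

We first construct a control for each mode and then add these controls up. Since $T>2L$, we may fix a real function $\eta\in C^\infty(\R)$ with
\[
\eta=0\ \text{ on }(-\infty,L],\qquad \eta=1\ \text{ on }[T-L,\infty).
\]

\subsection{Control of a single mode}

For $k\in\Z^*$ define
\[
g_k(t):=\int_{-L}^Lp(s)\,\eta(t-s)\,e^{i\gamma_k(t-s)}\,ds .
\]

\begin{lemma}\label{key}
Each $g_k$ is smooth and vanishes outside $(0,T)$. For $k,l\in\Z^*$ and $\xi\in\R$,
\[
\widehat g_k(\gamma_l)=-iE'(\gamma_k)\,\delta_{kl},\qquad
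|\gamma_k|^m\,|\widehat g_k(\xi)|\le C\jp{\xi-\gamma_k}^{-2}.
\]
\end{lemma}

\begin{proof}
Smoothness follows by differentiating under the integral. If $t\le0$, then $\eta(t-s)=0$ throughout the integral. If $t\ge T$, then $\eta(t-s)=1$ throughout, so $g_k(t)=e^{i\gamma_kt}E(\gamma_k)=0$.

Put $\rho:=\eta'\in C_c^\infty(\R)$, so that $\widehat\rho(0)=1$. We have $g_k'-i\gamma_kg_k=p*(\rho\,e^{i\gamma_k\cdot})$, and taking Fourier transforms gives
\begin{equation}\label{identity}
\widehat g_k(\xi)=-i\,\frac{E(\xi)}{\xi-\gamma_k}\,\widehat\rho(\xi-\gamma_k).
\end{equation}
This yields the values $\widehat g_k(\gamma_l)$, by continuity when $l=k$.

By the mean value theorem, the quotient in \eqref{identity} equals $E'(\theta)$ for some $\theta$ between $\gamma_k$ and $\xi$. Since $|\gamma_k|\le\jp\theta\jp{\xi-\gamma_k}$, the first inequality in \eqref{est} gives
\[
|\gamma_k|^m|\widehat g_k(\xi)|\le C\jp{\xi-\gamma_k}^m\,|\widehat\rho(\xi-\gamma_k)|.
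\]
As $\widehat\rho$ decays faster than any power, the lemma follows.
\end{proof}

\subsection{Control of all modes}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Let $z^0,z^T\in\ell^2(\Z^*)$ be the coordinates of $U_0,U_T$, and put $\zeta_k:=e^{-i\gamma_kT}z_k^T-z_k^0$. Extend controls by zero outside $(0,T)$. By \eqref{duhamel}, the condition $U(T)=U_T$ means that $b_k\widehat f(\gamma_k)=\zeta_k$ for all $k$. We take
\begin{equation}\label{control}
f:=\frac{i}{c_\nu\sqrt{2L}}\sum_{k\in\Z^*}\varepsilon_k\,|\gamma_k|^m\,\zeta_k\,g_k,\qquad
\varepsilon_k:=\operatorname{sgn}E'(\gamma_k).
\end{equation}
Let $f_F$ be the part of this sum over a finite set $F\subset\Z^*$. Lemma~\ref{key}, the Cauchy--Schwarz inequality and \eqref{sum} give
\[
|\widehat{f_F}(\xi)|^2\le C\Bigl(\sum_{k\in F}|\zeta_k|\jp{\xi-\gamma_k}^{-2}\Bigr)^2
\le C\sum_{k\in F}|\zeta_k|^2\jp{\xi-\gamma_k}^{-2}.
\]
Integrating in $\xi$, we get $\|f_F\|_{L^2}^2\le C\sum_{k\in F}|\zeta_k|^2$. Hence \eqref{control} converges in $L^2(0,T)$, and $\|f\|_{L^2}\le C\|\zeta\|_{\ell^2}$. We may therefore compute $\widehat f(\gamma_k)$ term by term, and Lemma~\ref{key} gives
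\[
b_k\widehat f(\gamma_k)=b_k\,\frac{|\gamma_k|^m|E'(\gamma_k)|}{c_\nu\sqrt{2L}}\,\zeta_k=\zeta_k .\qedhere
\]
\end{proof}

\begin{remark}
In case (b) the control has a simple meaning. Suppose that the data have finitely many modes. Let $w$ be the free solution with state $U_T$ at time $T$, minus the free solution with state $U_0$ at time $0$, both defined for all $t\in\R$. The coordinates of $w$ are $\zeta_ke^{i\gamma_kt}$, and $\Phi_k'(1)=\kappa\sqrt{2L}\,\varepsilon_k\gamma_k$ by \eqref{Phi}. Hence $w_x(1,t)=(i\sqrt{2L})^{-1}\sum_{k\in\Z^*}\varepsilon_k|\gamma_k|^m\zeta_ke^{i\gamma_kt}$, and \eqref{control} reads
\[
f=-\frac1{c_\nu}\;p*\bigl(\eta\,w_x(1,\cdot)\bigr).
\]
When $\alpha=\beta=\mu=0$ we have $p=\frac12\mathbf 1_{(-1,1)}$, and this is d'Alembert's formula with the roles of $x$ and $t$ exchanged.
\end{remark}

\appendix
\section{Bessel functions}\label{app}

We use three classical facts, valid for every $\nu\ge0$.
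\begin{enumerate}
\item Bessel's equation \cite[\S3.1]{watson}: $r^2J_\nu''+rJ_\nu'+(r^2-\nu^2)J_\nu=0$.
\item Poisson's integral \cite[\S3.3]{watson}:
\begin{equation}\label{poisson}
J_\nu(r)=\frac{(r/2)^\nu}{\sqrt\pi\,\Gamma(\nu+1/2)}\int_{-1}^1(1-s^2)^{\nu-1/2}e^{-irs}\,ds,\qquad r>0.
\end{equation}
\item The Fourier--Bessel basis \cite{hoch}: the positive zeros $j_{\nu,1}<j_{\nu,2}<\cdots$ of $J_\nu$ are simple, and the functions $\sqrt2\,J_\nu(j_{\nu,k}r)/|J_\nu'(j_{\nu,k})|$ form an orthonormal basis of $L^2((0,1);r\,dr)$.
\end{enumerate}
The third fact serves only to set up the spaces in which the theorem is stated. The estimates we need come from a standard energy argument.

\begin{lem}\label{bessel}
For every $\nu\ge0$, the three inequalities in \eqref{est} hold.
\end{lem}

\begin{proof}
By \eqref{EJ} and Bessel's equation, $y(\xi):=\xi^mE(\xi)$ is a nonzero solution of
\[
y''+L^2y=(\nu^2-\tfrac14)\,\xi^{-2}y,\qquad\xi>0.
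\]
Its energy $N:=L^2y^2+(y')^2$ is therefore positive, and
\[
|N'|=2\,|\nu^2-\tfrac14|\,\xi^{-2}|yy'|\le C\xi^{-2}N.
\]
Thus $(\log N)'$ is integrable on $[\gamma_1,\infty)$, and $c\le N\le C$ there. It follows that $y$, $y'$ and $y''$ are bounded on $[\gamma_1,\infty)$, and that $|y'(\gamma_k)|\ge c$ for $k\ge1$.

The first two inequalities now follow from $E'=\xi^{-m}(y'-my/\xi)$, since $E'$ is odd and continuous on $\R$. For the third, let $k\ge1$. By Rolle's theorem $y'$ vanishes somewhere in $(\gamma_k,\gamma_{k+1})$, so
\[
c\le|y'(\gamma_k)|\le(\gamma_{k+1}-\gamma_k)\sup_{[\gamma_1,\infty)}|y''|.
\]
The negative zeros are symmetric to the positive ones, and $\gamma_1-\gamma_{-1}=2\gamma_1>0$.
\end{proof}

\end{document}
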